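# A Universal Generator for Strongly Log-concave Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given its mode and area, a univariate log-concave density can be sampled exactly, without setup, in uniformly bounded expected time. We extend this to Markov random fields. The density is 1-strongly log-concave, and its interactions have strength at most $\kappa\ge1$ and lie on a graph of bounded degree with exponential growth rate $h$. Single-site terms may be nonsmooth or may confine coordinates to intervals. The generator receives an approximate mode, approximate areas of the axis sections through it, and black-box values of the full conditional densities.

If $h\sqrt\kappa<1/8$, any $k$ coordinates can be generated exactly in $O(k)$ expected real-arithmetic operations, whatever the dimension. On lattices $h=0$, so for every fixed $\kappa$ the whole field takes linear time. If $h\sqrt\kappa\ge3$, one coordinate can require a number of evaluations that grows like a power of the dimension, even for approximate generation. The constant in $O(k)$ depends on the graph, on $\kappa$ and on the accuracy of the mode and areas, and it is very large.

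**Key words:** non-uniform random variates, universal method, mirror principle, log-concave distributions, Markov random fields, perfect sampling

## 1. INTRODUCTION

A universal generator receives a routine that evaluates a density, together with a few numbers that describe it, and returns an exact variate. Devroye [1984] found one with uniformly bounded expected time for all univariate log-concave densities, and Devroye [2026] one with bounded deterministic time. Leydold [2001] treated a larger class, for which he gave a universal hat, a universal squeeze and a version of Devroye's mirror principle.

**Theorem 1 (Leydold 2001).** *Let $f$ be a multiple of a density on $\mathbb R$ with $-1/\sqrt f$ concave. Given its mode and $\int f$, a variate can be generated by rejection with four iterations on average.*

Such generators are intended for densities that change from call to call, as in Gibbs sampling. There the real target is a random vector, and it is obtained only approximately. We ask whether Theorem 1 holds for the vector itself: can every coordinate be generated exactly, without setup, at a cost independent of the dimension $n$?

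Multivariate rejection methods [Devroye 1997; Leydold 1998] deteriorate rapidly with $n$. For smooth strongly log-concave densities with fixed condition number, $O(n\log n)$ Gibbs updates [Ascolani et al. 2024] or $n^{o(1)}$ full gradients [OpenAI 2026] give a fixed accuracy. These methods are approximate and touch every coordinate. Gaussian fields on a planar lattice can be generated exactly in time $O(n^{3/2})$ [Rue 2001]. Faipeur [2024] applies coupling from the past to Gaussian fields with weak interaction, and obtains a finitary construction for a truncated model.

Much more is known when each coordinate has finitely many states; see Feng et al. [2022], Liu et al. [2025] and arXiv:2612.31093. The result closest to ours is the following.

**Theorem 2 (Anand and Jerrum 2022).** *For a finite-state spin system with exponential strong spatial mixing on a graph of subexponential growth, each spin can be generated exactly, given those generated before, in bounded expected time.*

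*Remark 1.* Their squeeze is the minimum of the conditional probabilities over all values on a surrounding sphere. The sphere is generated recursively only when the squeeze fails. Anand et al. [2023] adapt this to hard spheres. For unbounded coordinates the minimum is zero already in Gaussian examples. Moreover, the conditional densities are integrals that cannot be computed exactly from a black box.

We now describe our class. Let $G$ be a connected graph of bounded degree with distance $d$, and let $g(r)$ be the largest size of a ball of radius $r$. Since $g$ is submultiplicative, the growth rate
$$h=\lim_{r\to\infty} r^{-1}\log g(r)=\inf_{r\ge1} r^{-1}\log g(r)$$
exists. Let $\kappa\ge1$ and $\beta\ge0$. A *field* in $\mathcal F(G,\kappa,\beta)$ is a random vector $X$, indexed by a finite set $\Lambda$ of sites of $G$, with density proportional to $e^{-H}$, where:

**(F1)** $H(x)=W(x)+\sum_v\psi_v(x_v)$. The function $W(x)-|x|^2/2$ is finite and convex. Each $\psi_v$ is convex and lower semicontinuous, and is finite precisely on an interval $I_v\ni0$ of positive length.

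**(F2)** For $u\ne v$ and all $x,s,t$,
$$|W(x+se_u+te_v)-W(x+se_u)-W(x+te_v)+W(x)|\le J_{uv}|st|.$$
Here $J$ is symmetric and nonnegative, vanishes off the edges of $G$, and has spectral norm at most $\kappa$.

**(F3)** $H(x)\ge H(0)-\beta\|x\|_1$ for all $x$. Numbers $A_v$ are supplied that lie within a factor $e^\beta$ of $\int e^{H(0)-H(te_v)}dt$.

For $\beta=0$, condition (F3) says that the mode and the areas are known, as in Theorem 1. An *evaluation* returns one value of the full conditional density at a site, given its neighbors, scaled to equal 1 at 0. Evaluations, uniform random numbers, real arithmetic (including $\exp$, $\log$ and floor), and access to adjacency lists and memory have unit cost.

**Theorem 3.** *(a) Suppose $h\sqrt\kappa<1/8$. There is an algorithm that, for every field in $\mathcal F(G,\kappa,\beta)$ and every fixed list of distinct sites $v_1,\dots,v_k$, successively returns $X_{v_1},\dots,X_{v_k}$ with their exact joint distribution. It needs no setup. The expected time for each coordinate is bounded by a constant that depends only on $g$, $\kappa$ and $\beta$.*

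*(b) Suppose $h\sqrt\kappa\ge3$. There are $\epsilon>0$ and arbitrarily large sets $\Lambda$, each with a site $o$, with the following property. Any algorithm that generates $X_o$ within total variation distance $1/4$ for all fields of $\mathcal F(G,\kappa,0)$ on $\Lambda$ makes at least $|\Lambda|^\epsilon$ expected evaluations on one of them.*

Thus **a graph admits uniformly fast generators for all $\kappa$ if and only if it has subexponential growth.**

*Remark 2.* On $\mathbb Z^D$, part (a) covers every $C^2$ potential of finite range with $I\preceq\nabla^2H\preceq K I$ and $\|\nabla H(0)\|_\infty\le K$. One can then take $A_v=1$, and no weak-interaction or sign condition is needed. Subject to (F3), arbitrary log-concave single-site likelihoods and truncations to intervals may be added. The areas cannot be dispensed with, even for one site [Chewi et al. 2022].

We use the recursion of Anand and Jerrum. The main new ingredient is a way to bound the values on a sphere *without generating them*. A universal hat and squeeze bound the error of each recursive call by a random variable whose law does not depend on $H$. All these variables, over the infinite recursion tree, are controlled by one exponential variate that can be drawn in advance.

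## 2. CONDITIONAL DISTRIBUTIONS

### 2.1 Notation

In §§2–3 we put $\gamma=\kappa^{-1/2}$ and assume $h<\gamma/8$. The letter $C$ denotes constants that depend only on $g,\kappa,\beta$. In particular,
$$g(r)\le Ce^{\gamma r/8}.\tag{1}$$

A *pinning* $\tau$ fixes values $x_w\in I_w$ at some sites. The other sites of $\Lambda$ are *free*. We write $p_v^\tau$ and $\mu_v^\tau$ for the conditional density and mean of $X_v$, with $\mu_v^\tau=x_v$ at pinned sites. Pinning sites to zero gives another field in the class.

We use standard facts on strong log-concavity [Saumard and Wellner 2014]. Each $p_v^\tau$ is 1-strongly log-concave. It has variance at most 1 and gives mass at most $2e^{-t^2/2}$ to $\{|y-\mu_v^\tau|>t\}$. The variance bound implies $\sup p_v^\tau\ge1/\sqrt{12}$.

### 2.2 A universal hat and squeeze

Leydold's squeeze requires the distribution function at the mode. For the mirrored density a squeeze exists without this information. Let $p$ be a log-concave density with supremum $p^*$. Call $(c,s)$ *adapted* to $p$ if $p(c)\ge p^*/2$ and $1/2\le sp^*\le2$.

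**Lemma 4.** *For all $c,y$ we have $p(y)\le p^*e^{1-p(c)|y-c|}$. The interval $\{p\ge p^*/e\}$ has length at least $1/(2p^*)$. If $(c,s)$ is adapted, then $\varphi(t)=s\,p(c+st)+s\,p(c-st)$ satisfies*
$$\tfrac16\,\mathbf 1_{\{t<1/8\}}\le\varphi(t)\le12e^{-t/4},\qquad t\ge0.\tag{2}$$

*Proof.* The first bound is Devroye's argument. If $p(y)\ge p(c)$, then $p(c)|y-c|\le1$. If $p(y)=p(c)e^{-a}$ with $a>0$, integration between $c$ and $y$ gives
$$1\ge p(c)|y-c|\frac{1-e^{-a}}a\ge\frac{p(c)|y-c|}{1+a}.$$
Next, the length $\ell(a)$ of $\{p\ge p^*e^{-a}\}$ is increasing and concave. Hence $1=p^*\int_0^\infty e^{-a}\ell(a)\,da\le p^*\ell(1)(1+1/e)$.

For an adapted pair $sp(c)\ge1/4$, which gives the hat. The interval $\{p\ge p^*/e\}$ contains $c$ and has length at least $s/4$. For $t<1/8$ it therefore contains one of the points $c\pm st$, which gives the squeeze. ∎

A pair adapted to $p_v^\tau$ thus satisfies $s\le7$ and $|c-\mu_v^\tau|\le C$.

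### 2.3 The influence of distant sites

The next estimate uses the exponential weights of Combes and Thomas [1973]. Related correlation bounds go back to Helffer and Sjöstrand [1994].

**Lemma 5.** *Let $\tau,\tau'$ pin the same set $P$ to values $x_w,x'_w$, and let $v$ be free. Put $D=\sum_{w\in P}e^{-\gamma d(v,w)}|x_w-x'_w|$. Then $|\mu_v^\tau-\mu_v^{\tau'}|\le CD$, and $\log(p_v^\tau/p_v^{\tau'})$ is $CD$-Lipschitz on $I_v$.*

*Proof.* First let $H$ be finite and smooth. Run stationary Langevin diffusions for the two conditional laws with the same Brownian motion. Let $\delta(t)$ be their difference, including the pinned coordinates. On free coordinates $\dot\delta=-Q\delta$, where $Q=Q(t)$ is an average of Hessians. Thus $Q\succeq I$ and $|Q_{uw}|\le J_{uw}$ for $u\ne w$.

Put $z_u=e^{-\gamma d(v,u)}\delta_u$ for free $u$. The weights of neighbors differ by a factor at most $e^\gamma$. Symmetrizing the quadratic form gives
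$$\tfrac12\tfrac{d}{dt}|z|^2\le-\bigl(1-\kappa(\cosh\gamma-1)\bigr)|z|^2+e^\gamma\kappa D|z|\le-\tfrac13|z|^2+3\kappa D|z|.$$
Hence
$$|z(t)|\le e^{-t/3}|z(0)|+9\kappa D.\tag{3}$$
Stationarity and $t\to\infty$ give the first claim.

For the second, use $(\log p_v^\tau)'(y)=-E[\partial_vH\mid\tau,X_v=y]$. Add the pin $x_v=y$ to both pinnings; the derivation of (3) is unchanged. Since $\partial_vH$ is $J_{vu}$-Lipschitz in $x_u$ for $u\ne v$, the two expectations differ by at most $CD$.

In general, mollify $W$ with a symmetric kernel and replace each $\psi_v$ by a mollified Moreau envelope. This preserves strong convexity and (F2). The approximations can be chosen to converge pointwise and to lie above $W$ plus a fixed affine function. Means and marginal densities then converge by dominated convergence. ∎

We measure the size of the pins near $w$ by
$$M_w=M_w(\tau)=\max\Bigl(2,\ \max_{u\text{ pinned}}|x_u|e^{-\gamma d(w,u)/2}\Bigr).$$

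**Lemma 6.** *For all sites $u,w$ we have $|\mu_u^\tau|\le CM_we^{\gamma d(u,w)/2}$. If a fixed set is pinned to values drawn from the law of the field, then $\Pr(M_w>t)\le Ce^{-t^2/4}$.*

*Proof.* Consider a field on $m$ sites with mode $x^*$. By (F1) and (F3), $|x^*|\le2\beta\sqrt m$. The convex function $H(x^*+z)-|z|^2/2$ is smallest at $z=0$, so
$$H(x^*+z/2)\le H(x^*+z)-\tfrac38|z|^2.$$
Integration gives $Ee^{3|X-x^*|^2/8}\le2^m$. All means are therefore at most $C\sqrt m$ in absolute value.

In an arbitrary field without pins, condition on the sphere of radius $r$ about $v$ and compare with zero values there. Lemma 5 yields
$$|\mu_v|\le C\sqrt{g(r)}+Cg(r)e^{-\gamma r}\bigl(1+\max_u|\mu_u|\bigr).$$
By (1), a large fixed $r$ gives $\max_v|\mu_v|\le C$. Comparing $\tau$ with zero pins now gives
$$|\mu_u^\tau|\le C+C\sum_{u'\text{ pinned}}e^{-\gamma d(u,u')}|x_{u'}|.$$
The first claim follows from the triangle inequality and (1). For the second, a union bound gives $\Pr(M_w>t)\le C\sum_rg(r)\exp(-t^2e^{\gamma r}/4)$ for $t\ge2$. ∎

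### 2.4 Areas and modes of a block

A *block* is a set $B$ of free sites whose neighbors in $\Lambda\setminus B$ are all pinned. Let $F$ be the conditional density of $X_B$, scaled so that $F(0)=1$. One value of $F$ costs $|B|$ evaluations. Put $Z=\int F$. For $v\in B$, let $Z(y)$ be the integral of $F$ over the other coordinates at $z_v=y$. Then $p_v^\tau(y)=Z(y)/Z$.

**Lemma 7.** *Let $|B|=m\ge1$, let the pinned neighbors of $B$ be bounded in absolute value by $M\ge2$, and let $0<\eta\le1/100$.*

*(a) In time $(mM/\eta)^{Cm}$ one can compute a random $\tilde Z$ with $E\tilde Z=Z$ and $|\tilde Z/Z-1|\le\eta$ for every outcome. The same holds for $Z(y)$, with $M+|y|$ in place of $M$ and with estimate 0 when $Z(y)=0$.*

*(b) A pair adapted to $p_v^\tau$ can be computed deterministically in time $(mM)^{Cm}$.*

*Proof.* Put $\phi_u(t)=H(te_u)-H(0)$. Put $H_B(z)=H(z)-H(0)$, where $z$ is extended by zero outside $B$. Conditions (F1)–(F3) give, on the domain,
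$$H_B(z)\ge\tfrac12|z|^2-\beta\|z\|_1,\qquad\Bigl|H_B(z)-\sum_u\phi_u(z_u)\Bigr|\le\tfrac\kappa2|z|^2,\qquad|H_B(z)+\log F(z)|\le CM\|z\|_1.$$
In particular $\phi_u\ge-\beta^2/2$ and $A_u\le C$. By Lemma 4, $\phi_u(t)\ge|t|/(CA_u)-C$. Also $\phi_u\le1$ on an interval of length $A_u/C$, which lies in $[-C,C]$.

Average the two lower bounds for $H_B$, giving the second the weight $\lambda=1/(2+2\kappa)$. This yields
$$-\log F(z)\ge\lambda\sum_u\phi_u(z_u)+\tfrac14|z|^2-CM\|z\|_1\ge\lambda\sum_u\phi_u(z_u)-CmM^2.$$
We now use the coordinates $t_u=z_u/A_u$, which change the integrals by known factors. For a constant $C_1\ge1$ and some $K=CmM^2\ge m$,
$$F(t)\le e^{K-\|t\|_1/C_1}\ \text{ everywhere},\qquad F\ge e^{-K}\ \text{ on a closed cube of side }1/C_1.\tag{4}$$

(a) Let $t^0$ be the center of this cube and put $\varepsilon=\eta/(10K)$. Divide $\mathbb R^m$ into cells of side $\varepsilon/(4C_1)$. Let $F^+$ and $F^-$ be the cellwise supremum and infimum of $F$.

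Take $t'$ in the cell of $t$, and $t''$ in the cell of $(1-\varepsilon)t+\varepsilon t^0$. Then $t''=(1-\varepsilon)t'+\varepsilon t^1$ with $t^1$ in the cube. Log-concavity and (4) give
$$F^-\bigl((1-\varepsilon)t+\varepsilon t^0\bigr)\ge e^{-2\varepsilon K}F^+(t).$$
Hence $\int F^-\ge(1-\varepsilon)^me^{-2\varepsilon K}\int F^+\ge(1-0.3\eta)\int F^+$. Both integrals thus lie within $\eta Z/2$ of $Z$.

Let $\Omega$ be the union of the cells that meet $\{\|t\|_\infty\le C(K+\log(1/\eta))\}$. Evaluate $F$ at one uniform point in each of these cells, sum, and multiply by the cell volume. Add the term $F(t)\mathbf 1_{\{t\notin\Omega\}}/\omega(t)$, where $t$ is drawn from the density $\omega(t)=(4C_1)^{-m}e^{-\|t\|_1/(2C_1)}$.

The result is unbiased. By (4) and $Z\ge e^{-K}C_1^{-m}$, the added term never exceeds $\eta Z/2$ if $C$ is large. Neither does its expectation $\int_{\Omega^c}F$. This proves the error bound, and counting cells gives the time bound. Finally, $Z(y)$ is $F(ye_v)$ times the integral for the block $B\setminus\{v\}$ with the additional pin $y$.

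(b) By (4), the log-concave marginal integral of $F$ is at most $e^{K'-|t_v|/C_1}$, where $K'=CK$. It is at least $e^{-K'}$ on an interval of length $1/C_1$. Its supremum is therefore approached within $|t_v|\le2C_1K'$.

Move a near-maximizer a fraction $1/(100K')$ of the way toward that interval. This gives an interval of length $1/(100K'C_1)$ on which the marginal is at least $0.9$ times its supremum. A grid of $CK'^2$ points meets it. Apply (a) with $\eta=1/100$ and with the random numbers frozen. Let $c$ be the grid point with the largest $\tilde Z(c)$, and put $s=\tilde Z/\tilde Z(c)$, both in the original scale. ∎

**Lemma 8.** *For any pinning $\tau$ and free site $w$, given $M_w$, one can compute deterministically in time $e^{CM_w}$ a number $a_w\in I_w$ with $|a_w-\mu_w^\tau|\le C$.*

*Proof.* Let $r=\lceil4\gamma^{-1}\log M_w\rceil$, and pin the free sites at distance $r$ from $w$ to zero. By conditioning on these sites and using Lemmas 5 and 6, we see that the mean at $w$ changes by at most
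$$Cg(r)e^{-\gamma r}M_we^{\gamma r/2}\le C.$$
The free sites inside this sphere form a block of size at most $CM_w^{1/2}$, with pinned neighbors bounded by $CM_w^3$. Let $a_w$ be the point $c$ from Lemma 7(b). ∎

## 3. A UNIVERSAL GENERATOR

Choose a large integer $R$ and put
$$b=\lfloor e^{\gamma R/8}\rfloor,\qquad\rho=b^{-3},\qquad q=\rho/3,\qquad\eta=b^{-5}.$$
Then $e^{-\gamma R}\le b^{-8}$, and $g(R)\le b$ for large $R$. Constants $C$ do not depend on $R$, which we increase finitely many times below. Constants $C'$ may depend on $R$. We write $L(T)=\log(e+1/T)$.

### 3.1 The mirror principle for one coordinate

Fix a pinning $\tau$ and a free site $v$. Let $S$ be the set of free sites at distance $R$ from $v$. For $x\in\prod_{w\in S}I_w$, let $p_x$ be the density of $X_v$ given $\tau$ and $x$. The free sites inside the sphere then form a block.

Compute $a=(a_w)_{w\in S}$ by Lemma 8, and call $x$ *typical* if $\|x-a\|_\infty\le b^2$. For typical $x$, let $(c,s)$ be the pair that Lemma 7(b) gives for $p_a$. For other $x$, use the pair for $p_x$.

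For typical $x$, Lemma 5 shows that $f=\log(p_x/p_a)$ is $Cb^{-5}$-Lipschitz. Since $e^{-f(c)}=\int e^{f-f(c)}p_a$, the hat (2) gives $|f(c)|\le Cb^{-5}$. Thus, whenever $c\pm st\in I_v$,
$$|f(c\pm st)|\le Cb^{-5}(1+t).\tag{5}$$
Put $\varphi_x^\pm(t)=s\,p_x(c\pm st)$. By (2) and (5), for large $R$ and **every** $x$,
$$\tfrac1{12}\mathbf 1_{\{t<1/8\}}\le\varphi_x^+(t)+\varphi_x^-(t)\le24e^{-t/5}.\tag{6}$$

Estimate $\varphi_x^\pm(t)$ by $\tilde\varphi_x^\pm(t)=s\tilde Z(c\pm st)/\tilde Z$, using Lemma 7(a) with accuracy $\eta$. The numerator uses fresh random numbers and the denominator frozen ones. The estimate is always correct within a factor $e^{3\eta}$. Its expectation is $\varphi_x^\pm(t)$ times a factor independent of $t$ and of the sign. Define the hat and squeeze
$$\overline\varphi(t)=50e^{-t/5},\qquad\underline\varphi(t)=\tfrac1{1300}\overline\varphi(t)\mathbf 1_{\{t<1/8\}}.$$
By (6), the sum $\tilde\varphi_x=\tilde\varphi_x^++\tilde\varphi_x^-$ always satisfies
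$$2\underline\varphi\le\tilde\varphi_x\le\overline\varphi/2.\tag{7}$$

Draw uniform points under $\overline\varphi$ until one, with abscissa $t$, lies under a fresh estimate $\tilde\varphi_x(t)$. Choose a sign $\sigma$ with probability $\tilde\varphi_x^\sigma(t)/\tilde\varphi_x(t)$, and return $c+\sigma st$. The accepted pair $(t,\sigma)$ has density proportional to $E\tilde\varphi_x^\sigma(t)$, so the output has density exactly $p_x$. Rejection with unbiased estimates is familiar from the exact simulation of diffusions [Beskos and Roberts 2005].

Let $N$ be the index of the first point under $\underline\varphi$, and let $t_1,\dots,t_N$ be the abscissae. The law of this *proposal list* does not depend on the field. The number $N$ is geometric. Given $N$, the $t_i$ are independent, with density proportional to $\overline\varphi-\underline\varphi$ for $i<N$ and to $\underline\varphi$ for $i=N$.

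Given the list and the estimates, the output is $c+\sigma st_i$ with probability
$$\pi_x(i,\sigma)=\frac{\tilde\varphi_x^\sigma(t_i)}{\tilde\varphi_x(t_i)}\,\alpha_i\prod_{j<i}(1-\alpha_j),\qquad\alpha_j=\frac{\tilde\varphi_x-\underline\varphi}{\overline\varphi-\underline\varphi}(t_j)\ \ (j<N),\quad\alpha_N=1,\tag{8}$$
where $0/0=0$.

Let $E_0,E_1,\dots$ be independent standard exponentials, and put $U_i=1-e^{-E_i}$. Generate $N$ from $U_1$, and $t_i$ from $U_{i+1}$, by inverting the respective survival functions.

**Algorithm STEP**

**Require:** $v$, $\tau$, values $x$ on $S$, exponentials $(E_i)$.

1. Compute $a$, $(c,s)$, the proposal list and $\pi_x$.
2. If $x$ is typical, compute $\pi_a$ from the same list, with separate random numbers for the estimates.
3. **if** $x$ is typical and $\pi_x\ge(1-q)\pi_a$ **then** draw $(i,\sigma)$ from $\pi_a$ when $U_0>q$, and from $(\pi_x-(1-q)\pi_a)/q$ otherwise.
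4. **else** draw $(i,\sigma)$ from $\pi_x$.
5. **return** $c+\sigma st_i$.

**Lemma 9.** *For every $x$, the output of STEP has density $p_x$. Moreover, on any outcome with $\inf_i2^{i+1}E_i\ge T>0$:*

*(a) the output lies within $CL(T)$ of the mean of $p_x$;*

*(b) if $T>\rho$ and $x$ is typical, the output is the draw from $\pi_a$, and so does not depend on $x$.*

*Proof.* Since $U_0$ is independent of the list and the estimates, $(i,\sigma)$ has conditional law $\pi_x$ in all cases. This gives the first claim.

Both $N$ and the $t_i$ have exponential tails, and $\log(1/U_i)\le\log(1+1/E_i)\le i+1+L(T)$. Hence $N\le CL(T)$, and then $t_i\le CL(T)$ for $i\le N$. By (6) and $s\le7$, the mean of $p_x$ is within $C$ of $c$. This proves (a).

In case (b), $N$ and the $t_i$ are at most $C\log b$. By (5), the estimates for $x$ and for $a$ either both vanish or have relative difference at most $\zeta=Cb^{-5}\log b$. By (7), each of the at most $N+1$ factors in (8) is at least $1-2\zeta$ times its value for $a$. For large $R$ we obtain $\pi_x\ge(1-2\zeta)^{N+1}\pi_a\ge(1-q)\pi_a$. Finally, $E_0>\rho/2$ implies $U_0>q$. ∎

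### 3.2 A universal envelope for the recursion

Index the potential recursive calls by finite words $\nu$ over $\{1,\dots,b\}$. Give each word its own independent exponentials $E_{\nu,i}$ and its own auxiliary random numbers for STEP. Define
$$T_\nu=\inf_{\omega,\,i}\ 2^{i+1}\rho^{-|\omega|}E_{\nu\omega,i}=\min\Bigl(\inf_i2^{i+1}E_{\nu,i},\ \min_{j\le b}T_{\nu j}/\rho\Bigr),\tag{9}$$
where $\omega$ runs over all words. Then $T_\nu$ is exponential with rate $1/(1-b\rho)\le2$, and $T_{\nu j}\ge\rho T_\nu$.

These variables can be generated from the root downward, as in Maddison et al. [2014]. The right side of (9) is a minimum of independent exponentials with known rates. Given $T_\nu$, choose the minimizing one with probability proportional to its rate. Each of the others equals $T_\nu$ plus an independent exponential of its own rate, and is drawn when needed.

**Algorithm FIELD**

**Require:** free site $v$, pinning $\tau$, word $\nu$ with its value $T_\nu$.

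1. List $S=\{w_1,\dots,w_{|S|}\}$ in a fixed order.
2. **if** $T_\nu>\rho$ **then** compute $a$, its pair $(c,s)$ and $\pi_a$ as in STEP, draw $(i,\sigma)$ from $\pi_a$, and **return** $c+\sigma st_i$.
3. **for** $j=1,\dots,|S|$ **do** $x_{w_j}\leftarrow$ FIELD$(w_j,\ \tau\text{ with }x_{w_1},\dots,x_{w_{j-1}}\text{ added},\ \nu j)$.
4. **return** STEP$(v,\tau,x,(E_{\nu,i})_i)$, and discard $x$.

Lines 2 and 4 use the same random numbers for $\pi_a$ and for the draw from it. Let $\mathcal T$ be the set of words all of whose proper prefixes have $T\le\rho$. It contains every call made from the empty word, and it does not depend on the field.

**Lemma 10.** *We have $\Pr(\nu\in\mathcal T)\le(4\rho)^{|\nu|}$. In particular, $\mathcal T$ is almost surely finite.*

*Proof.* Let $\nu_0,\dots,\nu_{n-1}$ be the proper prefixes of $\nu$. For $i<n-1$, define $V_i$ as $T_{\nu_i}$ with the subtree of $\nu_{i+1}$ omitted. Put $V_{n-1}=T_{\nu_{n-1}}$. The $V_i$ are independent exponentials of rate at most 2, and
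$$T_{\nu_i}=\min_{i\le k<n}\rho^{-(k-i)}V_k.$$
If $T_{\nu_i}\le\rho$, some $k\ge i$ has $V_k\le\rho^{k-i+1}$. Start at $i=0$, restart at $k+1$, and continue. This partitions $\{0,\dots,n-1\}$ into intervals, in each of which the last variable is at most $\rho$ raised to the interval's length.

There are at most $2^n$ such partitions, and each has probability at most $(2\rho)^n$. Finally, $E|\mathcal T|\le\sum_n(4b\rho)^n<\infty$. ∎

### 3.3 Exactness

Line 2 acts as if the sphere were typical. We show that this introduces no error.

**Theorem 11.** *For every $\tau$ and free $v$, FIELD started at the empty word returns a variate with density $p_v^\tau$.*

*Proof.* For comparison, let FIELD$_n$ use the same random numbers, omit line 2, and return ideal exact conditional variates at depth $n$. The subtrees of a word are independent of each other and of that word's own variables. By Lemma 9 and induction, every call of FIELD$_n$ is exact.

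For a call $\nu$ of FIELD$_n$ with site $v$ and pinning $\tau$, put
$$Y_\nu=1+|\text{output}-\mu_v^\tau|.$$
Then $EY_\nu\le2$. Put $Y_\nu=0$ for words that are not called.

Suppose $|\nu|<n$, and let $\tau_j$ be $\tau$ with the first $j$ sphere values added. For any site $u$, Lemma 5 shows that $\mu_u^{\tau_j}$ is a $Ce^{-\gamma d(u,w_j)}$-Lipschitz function of $x_{w_j}$. Its average over the conditional law of $x_{w_j}$ is $\mu_u^{\tau_{j-1}}$. That law has variance at most 1, so
$$|\mu_u^{\tau_j}-\mu_u^{\tau_{j-1}}|\le Ce^{-\gamma d(u,w_j)}Y_{\nu j}.$$
Sum over $j$. For $u\in S$, Lemma 8 gives
$$\|x-a\|_\infty\le C+C\sum_jY_{\nu j}.\tag{10}$$
For $u=v$, Lemma 9(a) and $Ce^{-\gamma R}\le b^{-2}$ give
$$Y_\nu\le CL(T_\nu)+b^{-2}\sum_jY_{\nu j}.$$
Iterate this inequality, using $L(T_{\nu\omega})\le L(T_\nu)+3|\omega|\log b$. We obtain
$$Y_\nu\le CL(T_\nu)+\Delta_{\nu,n},\qquad\Delta_{\nu,n}=b^{-2(n-|\nu|)}\sum_{|\omega|=n-|\nu|}Y_{\nu\omega}.\tag{11}$$
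For fixed $\nu$, $E\Delta_{\nu,n}\le2b^{-(n-|\nu|)}\to0$.

The set $\mathcal T$ is finite and does not depend on $n$. Hence, with probability tending to one, its depth is less than $n$ and $\Delta_{\nu j,n}\le1$ for all $\nu\in\mathcal T$ and $j\le b$.

On this event, consider a call $\nu\in\mathcal T$ with $T_\nu>\rho$. Its children have $T_{\nu j}>\rho^2$. By (10) and (11), the sphere computed by FIELD$_n$ satisfies
$$\|x-a\|_\infty\le Cb\log b\le b^2.$$
It is therefore typical. By Lemma 9(b), FIELD$_n$ returns exactly what line 2 returns. At calls with $T_\nu\le\rho$ the two algorithms execute the same instructions.

By induction in the order of execution, their outputs agree on this event. The output law of FIELD is thus arbitrarily close in total variation to $p_v^\tau$, and hence equal to it. ∎

### 3.4 Expected time

*Proof of Theorem 3(a).* Call FIELD for $v_1,v_2,\dots$ with independent trees, pinning each result permanently. Theorem 11 gives the correct joint law.

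Store the numbers $M_w$ in a table whose blank entries mean 2. A new pin $x_u$ affects only sites within distance $2\gamma^{-1}\log^+|x_u|$. By (1), the table can be updated in time $C(1+|x_u|)$. For temporary pins we record and later undo the changes at the same cost.

By Lemmas 7 and 8, the work of a call $\nu$ at site $v$, excluding its recursive calls, is at most
$$\Gamma_\nu=C'\Bigl(e^{C'M_v}+\bigl(M_v+\|x\|_\infty+L(T_\nu)\bigr)^{C'}\Bigr).$$
For the analysis, define the pins and $x$ at every potential call by executing line 3 even where it is skipped. The site and the pinned set at a given word are deterministic. By Theorem 11, the pinned values and $x$ have the corresponding marginal law of the field. Lemma 6 and the exponential law of $T_\nu$ therefore give $E\Gamma_\nu^2\le C'$, uniformly in $\nu$.

By the Cauchy–Schwarz inequality and Lemma 10, the expected work for one coordinate is at most
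$$\sum_\nu\Pr(\nu\in\mathcal T)^{1/2}\bigl(E\Gamma_\nu^2\bigr)^{1/2}\le C'\sum_{n\ge0}b^n(4\rho)^{n/2}=C'\sum_{n\ge0}\bigl(2/\sqrt b\bigr)^n.$$
This is finite for $b\ge5$. Entering the permanent pin also takes bounded expected time. The choice of $R$ depends only on $g,\kappa,\beta$. ∎

**Corollary 12.** *Let $G$ be infinite and $h\sqrt\kappa<1/8$. Suppose a field in $\mathcal F(G,\kappa,\beta)$ is given on every finite $\Lambda$, with common numbers $A_v$, and that these fields are consistent under pinning to zero. As $\Lambda$ exhausts $G$, their finite-dimensional marginals converge in total variation. FIELD, run on $G$ itself, generates any $k$ coordinates of the limit exactly in expected time $O(k)$.*

*Proof.* Since $\mathcal T$ is finite, the run on $G$ inspects finitely many sites. It coincides with the run on every $\Lambda$ that contains them. This proves convergence and exactness. Fatou's lemma gives the time bound. ∎

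## 4. GRAPHS OF EXPONENTIAL GROWTH

On a rapidly growing graph, a small fraction of skewed distant sites can shift a mean without changing the mode or any area.

*Proof of Theorem 3(b).* In this proof, constants depend only on $\kappa$. Define $\theta>0$ by $\cosh\theta=1+1/\kappa$. Then $\theta\le\sqrt{2/\kappa}<h/2$.

For large $r$, some site $o$ has a sphere of radius $k$, with $1\le k\le r$, that contains $N\ge e^{hr}/(r+1)$ sites. Let $\Lambda$ be a tree of shortest paths from $o$ whose leaves are these sites. Let $n_u$ be the number of leaves descending from $u$, with $n_u=1$ at a leaf. For each child $w$ of $u$, put
$$J_{uw}=J_{wu}=\tfrac\kappa2\sqrt{n_w/n_u}.$$
The parent-to-child matrix with entries $\sqrt{n_w/n_u}$ has orthonormal nonzero rows, so $\|J\|\le\kappa$. Let $W(x)=\frac12x^{\mathsf T}((1+\kappa)I-J)x$.

Mark $m$ leaves. Put $\psi_u(t)=\varepsilon\max(t,0)$ at marked leaves, $\psi_u(t)=\varepsilon't^2/2$ at unmarked leaves, and $\psi_u=0$ elsewhere. Here $\varepsilon\in(0,1]$ is a small constant, and $\varepsilon'>0$ is chosen so that both kinds of leaf have the same area. All these fields lie in $\mathcal F(G,\kappa,0)$ and have the same mode and areas.

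Let $Q$ be $(1+\kappa)I-J$ with $\varepsilon'$ added on the diagonal at unmarked leaves. Then $Q\succeq I$, and $Q^{-1}$ has nonnegative entries. The identity $E\nabla H(X)=0$ shows that the mean vector is
$$\mu=-\varepsilon Q^{-1}y,\qquad y_u=\Pr(X_u>0)\,\mathbf 1_{\{u\text{ marked}\}}.\tag{12}$$
Thus $|\mu|^2\le\varepsilon^2m$, and at least $3m/4$ marked leaves have $|\mu_u|\le2\varepsilon$.

The full conditional densities are bounded by a constant $C$ independent of $\varepsilon$, and hence so are the marginal densities. A log-concave variable exceeds its mean with probability at least $1/e$ [Lovász and Vempala 2007]. For small $\varepsilon$, these $3m/4$ leaves therefore have $y_u\ge1/e-2C\varepsilon\ge1/4$.

Next put $z_u=\sqrt{n_u/N}\,\sinh\bigl(\theta(k-d(o,u))\bigr)$. By the choice of $\theta$, the vector $Qz$ vanishes at depths $1,\dots,k-1$. It is nonpositive at the leaves and at most $(1+\kappa)\sinh(\theta k)$ at $o$. Hence, entrywise,
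$$Q^{-1}e_o\ge\frac{z}{(1+\kappa)\sinh(\theta k)}.$$
For a leaf $w$ with parent $u$, it follows that
$$(Q^{-1})_{wo}=\frac{J_{wu}(Q^{-1})_{uo}}{Q_{ww}}\ge\frac{e^{-\theta k}}{C\sqrt N}.$$
By (12), we have $\mu_o\le-10$ when $m=\lceil C\sqrt Ne^{\theta k}\rceil$ with $C$ large enough. This $m$ is at most $N$ for large $r$. Without marks, $\mu_o=0$.

By Chebyshev's inequality, the event $X_o<-5$ has probability at least $24/25$ with $m$ marks and at most $1/25$ without marks. For the algorithm's output, the two probabilities must differ by at least $23/25-1/2>2/5$.

Choose the $m$ marks uniformly at random, and run the algorithm on the marked and unmarked fields with the same random numbers. The runs agree until a marked leaf is evaluated. If the unmarked run makes $\bar n$ expected evaluations, this happens with probability at most $\bar nm/N$. Therefore
$$\bar n\ge\frac{2N}{5m}\ge\frac{e^{(h/2-\theta)r}}{C\sqrt{r+1}}.$$
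Since $N\le|\Lambda|\le g(1)^r$, the claim follows. ∎

## 5. COMPUTATIONAL ASPECTS

We have not implemented FIELD. The quadrature in Lemma 7 is exponential in the block size, so the constant in Theorem 3(a) is far too large for practical use. We do not prove polynomial dependence on $\kappa$.

The thresholds $1/8$ and $3$ are not claimed to be sharp. Theorem 3(b) concerns a single coordinate, and does not exclude linear time for the whole field on graphs of exponential growth. Finally, strong log-concavity is used throughout, so the heavy-tailed densities allowed in Theorem 1 are not covered.
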